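# A Multilevel Prediction-Correction Method for Stochastic Time-Varying Optimization Problems with Nonsmooth Solution Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data distribution drifts and is sampled with period $h$, stochastic gradient descent tracks a strongly convex minimizer with error $O(h^{1/3})$. Existing guarantees that prediction does better require a solution or an objective that is smooth in time. We show that neither is needed. We assume that the data points move along unobserved $q$-times differentiable curves and that the gradient of the loss is Lipschitz in the data, so the solution trajectory may be any Lipschitz curve. We propose a method that perturbs stored samples at several scales and uses a separate regression window for each scale. It attains the optimal error $O(h^{q/(2q+1)})$ with fewer than three gradient calls per round on average. Evaluating the loss away from the samples is necessary: without it, no algorithm improves on $h^{1/3}$. We also determine the effect of the data dimension $d_y$. For $q\ge2$ and a fixed number of variables, the minimax error is $h^{q/(2q+1)}+\min\{d_y^{1/4}h^{1/2},h^{2/5}\}$ up to a polylogarithmic factor.

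## 1 Introduction

Decisions in control, signal processing, and learning are often computed from data whose distribution keeps changing. This leads to the problem

$$\min_{x\in\mathbb R^d} F(x;t)+\psi(x),\qquad F(x;t):=\mathbb E_{y\sim\mathcal P(t)}[\ell(x;y)],\tag{1}$$

where $\mathcal P(t)$ is an unknown distribution on $\mathbb R^{d_y}$, $\ell$ is a loss, and $\psi$ is a convex regularizer. One sample arrives every $h$ time units, and the task is to follow the minimizer $x^*(t)$.

If $x^*$ is Lipschitz, proximal stochastic gradient descent (TVSGD) has tracking error $O(h^{1/3})$ [4]. Kamijima, Marumo, and Takeda [7] obtained $O(h^{q/(2q+1)})$ with Stochastic SHARP, which fits a polynomial to past iterates. Their bound requires a $q$-times differentiable trajectory and unbiased single-sample minimizers.

Differentiability of the trajectory fails in ordinary problems. The LASSO solution has a kink when its support changes. With the Huber loss, even $\nabla F(x;\cdot)$ can have kinks, so regressing gradients instead of iterates does not remove the difficulty. From conditions on the data and the loss, [7] derives only a Lipschitz trajectory, which leads back to $h^{1/3}$.

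This paper asks whether prediction helps when the data move smoothly but the optimization problem does not. Our answer rests on two observations. After the loss is blurred at scale $\delta$ in the data variable, its expected gradient is close to a polynomial in time on windows of length proportional to $\delta$. Moreover, the difference between two consecutive blurs has size $O(\delta)$. Fine scales therefore need short windows, but they also carry little noise.

Our contributions are as follows.

- We give a method with tracking error $O(h^{q/(2q+1)})$ that needs neither a smooth trajectory nor unbiased sample minimizers. It allows any convex $\psi$, uses $O(1)$ gradient calls per round, and its error is independent of $d$ (Theorem 5).
- We show that, for $q\ge2$ and fixed $d$, the minimax error is
$$h^{q/(2q+1)}+\min\{d_y^{1/4}h^{1/2},\ h^{2/5}\}\tag{2}$$
up to a factor $O(\log^3(1/h))$, uniformly in $d_y$ (Corollary 9). Thus every order of smoothness helps in low dimension, while only the first two help in high dimension.
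- We prove that algorithms that evaluate the loss only at observed samples, including TVSGD and Stochastic SHARP, have worst-case error $\Omega(h^{1/3})$ for every $q$ (Theorem 10).

**Table 1.** Asymptotic tracking errors. Drift of order $q$ is defined in Assumption 2.

| Algorithm | Setting | Error |
|---|---|---|
| TVSGD [4] | Lipschitz $x^*$ | $O(h^{1/3})$ |
| Stochastic SHARP [7] | $q$-smooth $x^*$, unbiased sample minimizers | $O(h^{q/(2q+1)})$ |
| Any algorithm using $\ell$ only at samples | drift of any order, $d_y\ge2$ | $\Omega(h^{1/3})$ |
| **Ours, Gaussian smoothing** | drift of order $q$, fixed $d_y$, any $d$ | $O(h^{q/(2q+1)})$, optimal |
| **Ours, Lasry–Lions smoothing** | drift of order $q\ge2$, fixed $d$, any $d_y$ | $O(h^{2/5})$, optimal over all $d_y$ |

### 1.1 Related Work

**Stochastic Time-Varying Optimization.** The prediction-correction framework of Simonetto et al. [15] was adapted to noisy gradients by Maity et al. [11], who estimate a time derivative of the gradient from past samples. Tyurin et al. [18] give a bound with one gradient per step for smooth drift without a regularizer. These works and [7] exploit smoothness of the problem in time. Our regression weights are a variant of those in [7, 11]. The exponent $q/(2q+1)$ is the classical one for estimating a $q$-smooth function [16], whereas our target is only Lipschitz.

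**Distributional Drift.** Under first-order Wasserstein drift, a cube-root rate also arises for weighted empirical distributions [8]. Describing higher-order smoothness through random curves goes back to Wasserstein splines [2]. Kim [9] predicts the whole distribution from independent snapshots of particles with bounded acceleration. The exponents there tend to zero as the dimension grows.

**Smoothing and Variance Reduction.** We use the telescoping idea of multilevel Monte Carlo [6], randomized smoothing [5], and recursive gradient estimation [3, 14]. Here the smoothing acts on the data, and its purpose is to create regularity in time. Lipschitz functions on a Hilbert space admit approximations with Lipschitz gradients [10], while smoother uniform approximation can fail [13]. The exponent $2/5$ in (2) is a statistical counterpart of this fact.

### 1.2 Notation

The norm is Euclidean, and $\operatorname{prox}_\psi(x):=\arg\min_{x'}\{\psi(x')+\frac12\|x'-x\|^2\}$. For a function $\varphi$ on $\mathbb R^{d_y}$, let

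$$P_t\varphi:=\mathbb E_{y\sim\mathcal P(t)}[\varphi(y)],\qquad s_t(\varphi):=(P_t\|\varphi-P_t\varphi\|^2)^{1/2}.$$

We write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. Unless stated otherwise, the constants in $\lesssim$, $O$, and $\Theta$, and the threshold in "sufficiently small $h$", depend only on the constants $\mu,L,\sigma,M,q$ below.

## 2 Problem Setting and Assumptions

We observe independent samples $y_k\sim\mathcal P(t_k)$ at times $t_k:=kh$. An algorithm knows $\ell$, $\psi$, and the constants, and it outputs $\hat x_k$ before seeing $y_k$. As in [7], its performance is

$$\limsup_{k\to\infty}e_k,\qquad e_k:=\mathbb E\|\hat x_k-x^*(t_k)\|.$$

Let $g:=\nabla_x\ell$.

**Assumption 1.** Let $0<\mu\le L$ and $\sigma>0$. For all $t\ge0$:

- (a) $\ell(x;\cdot)$ and $g(x;\cdot)$ are $\mathcal P(t)$-integrable, and $F(\cdot;t)$ is $\mu$-strongly convex.
- (b) $\|g(x;y)-g(x';y')\|\le L(\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'$.
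- (c) $s_t(g(x^*(t);\cdot))\le\sigma$.
- (d) $\psi$ is proper, closed, and convex.

Dominated convergence gives $\nabla F(x;t)=P_tg(x;\cdot)$.

**Assumption 2 (Drift of order $q$).** Let $M\ge1$ and let $q\ge1$ be an integer. There are random $C^q$ functions $Y:[0,\infty)\to\mathbb R^{d_y}$ and $w:[0,\infty)\to(0,\infty)$ such that $P_t\varphi=\mathbb E[w(t)\varphi(Y(t))]$ for all bounded measurable $\varphi$ and, almost surely,

$$\|Y^{(i)}(t)\|\le M,\qquad |w^{(i)}(t)|\le Mw(t)\qquad(1\le i\le q,\ t\ge0).$$

The population thus consists of smoothly moving points with smoothly varying weights. The curves may cross, $\mathcal P(t)$ need not have a density, and the algorithm cannot follow any individual point. With $q=1$ and $w\equiv1$, the assumption implies the sensitivity condition $W_1(\mathcal P(t),\mathcal P(t'))\le M|t-t'|$ used in [7]. It neither implies nor follows from smoothness of $x^*$.

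**Example 1 (Robust time-varying LASSO).** Let $\ell(x;y)=\frac\mu2\|x\|^2+\sum_i\operatorname{Huber}((Ax-y)_i)$ and $\psi=\lambda\|\cdot\|_1$. Let $w\equiv1$ and $Y(t)=a(t)+\xi$, where $a$ has bounded derivatives of orders $1,\dots,q$ and $\xi$ has finite variance. Both assumptions hold. If $\xi$ is discrete, both $x^*$ and $\nabla F(x;\cdot)$ generally have kinks.

**Example 2.** For any Lipschitz function $a$, let $\ell(x;y)=\frac12(x-a(y_1)-y_2)^2$, $w\equiv1$, and $Y(t)=(t,\xi)$ with $\xi\sim\mathcal N(0,1)$. The assumptions hold for every $q$, and $x^*=a$.

## 3 Proposed Method

Fix an integer $p\ge1$, a power of two $m$, and a power of four $n$ with $4p^2\le n\le m/4$. Block $b$ consists of rounds $bm,\dots,(b+1)m-1$. Let $H:=mh$ be the duration of a block and $\tau:=nH$ the longest regression window. Let $J$ be the largest integer with $4^{-J}n\ge4p^2$. For $0\le j\le J$, set

$$n_j:=4^{-j}n,\qquad m_j:=2^{-j-2}m,\qquad \rho_j:=1-1/n_j.$$

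**Levels.** The method uses approximations $g_j(x;y,z)$ of $g(x;y)$ that become finer as $j$ grows, with $g_J=g$. Here $z$ is an auxiliary random variable, and each sample $y_k$ receives an independent copy $z_k$. The main choice is $g_j(x;y,z)=g(x;y+\delta_jz)$ with Gaussian $z$. Put $g_{-1}:=0$ and $G_j:=g_j-g_{j-1}$, so that $\sum_jG_j=g$.

**Regression weights.** Let $\phi(i):=(1,i,\dots,i^{p-1})^\top$ and $\Phi_j:=(\phi(1)\ \cdots\ \phi(n_j))$. Define

$$\alpha^j:=\Phi_j^\top(\Phi_j\Phi_j^\top)^{-1}(\phi(0)-\rho_j\phi(1)).$$

Every polynomial $Q$ of degree less than $p$ then satisfies

$$\sum_{i=1}^{n_j}\alpha_i^jQ(i)=Q(0)-\rho_jQ(1).\tag{3}$$

**Allocation of samples.** Choose disjoint sets $S_{j,i}\subset\{0,\dots,m-1\}$ with $|S_{j,0}|=m_j$ and $|S_{j,i}|=m_j/n_j$ for $1\le i\le n_j$. These sizes are integers whose sum is less than $m$. Define

$$\hat G_{j,i}^b(x):=\frac1{|S_{j,i}|}\sum_{s\in S_{j,i}}G_j\big(x;y_{(b-i)m+s},z_{(b-i)m+s}\big).$$

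A sample whose position in its block lies in $S_{j,i}$ is stored for $i$ blocks and then used in a single iteration. It is therefore independent of the points at which its gradient is evaluated.

> **Algorithm 1 (Multilevel prediction-correction).**
>
> 1. Choose $x_0$. Set $x_b=x_0$ for $b\le n$ and $v_{n-1}^j=0$ for all $j$. Output $x_0$ in rounds $k<nm$.
> 2. For $b=n,n+1,\dots$:
>    - Output $\hat x_k=x_b$ in every round $k$ of block $b$.
>    - *Prediction:* $\hat v_b^j=\rho_jv_{b-1}^j+\sum_{i=1}^{n_j}\alpha_i^j\hat G_{j,i}^b(x_{b-1})$ for all $j$.
>    - *Correction:* $v_b^j=\hat v_b^j+\hat G_{j,0}^b(x_b)-\hat G_{j,0}^b(x_{b-1})$ for all $j$.
>    - Set $x_{b+1}=\operatorname{prox}_{\psi/L}\big(x_b-\frac1L\sum_jv_b^j\big)$.

The vector $v_b^j$ estimates the current mean of $G_j$ at $x_b$. The prediction accounts for the passage of time, and the correction accounts for the change of iterate. An iteration evaluates $G_j$ exactly $3m_j$ times. With Gaussian smoothing, this costs at most $3m_0+6\sum_{j\ge1}m_j\le9m/4$ gradient calls per block.

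## 4 Tracking Error Analysis

Let $R(x;t):=1+\|x-x^*(t)\|$ and $\bar g_j(x;y):=\mathbb E_z[g_j(x;y,z)]$. We first analyze the method under the following conditions, which Section 5 verifies.

**Assumption 3.** Let $K\ge L$ and $\Delta\ge0$. For $0\le j<J$:

- (a) $g_j$ is $K$-Lipschitz in $x$ and in $y$.
- (b) $\mathbb E_z\|g_j(x;y,z)-g(x;y)\|^2\le(4^{-j}K)^2$ for all $x,y$.
- (c) For every $x$ and $t\ge\tau$, there is a polynomial $Q$ of degree less than $p$ such that
$$\|P_{t-u}\bar g_j(x;\cdot)-Q(u)\|\le\Delta R(x;t)\,u/\tau\qquad(0\le u\le4^{-j}\tau).$$

Constants in this section may also depend on $K$. The next two lemmas are proved in Appendix A.

**Lemma 1.** Under Assumption 2, if $\varphi$ is $K$-Lipschitz, $s_t(\varphi)<\infty$, and $|t'-t|\le1$, then $\|P_{t'}\varphi-P_t\varphi\|\lesssim(1+s_t(\varphi))|t'-t|$.

**Lemma 2.** We have $\|\alpha^j\|\le18p^3n_j^{-3/2}$ and $\|\alpha^j\|_1\le18p^3/n_j$.

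**Theorem 3.** Suppose Assumptions 1–3 hold and $\tau\le1/2$. Let

$$\mathcal E:=p^3\Big(\Delta+\sqrt{h/\tau}+(J+p^2)H\Big).$$

There is a constant $c>0$ such that, if $\mathcal E+\sqrt{n/m}\le c$, then Algorithm 1 satisfies $\limsup_k\|\hat x_k-x^*(t_k)\|_{L^2}\lesssim\mathcal E$.

*Proof.* **Step 1: basic estimates.** Assumption 1 gives $s_t(g(x;\cdot))\lesssim R(x;t)$. For $|t'-t|\le1$, strong convexity and Lemma 1 give

$$\mu\|x^*(t')-x^*(t)\|\le\|\nabla F(x^*(t);t')-\nabla F(x^*(t);t)\|\lesssim|t'-t|.\tag{4}$$

Hence $R(x;t')\lesssim R(x;t)$. Assumption 3(a,b) and Lemma 1 also give

$$\|P_{t'}\bar g_j(x;\cdot)-P_t\bar g_j(x;\cdot)\|\lesssim R(x;t)|t'-t|\qquad(0\le j\le J).\tag{5}$$

By Assumption 3(b), the standard deviation of $G_j(x;y,z)$ for $y\sim\mathcal P(t)$ is $O(4^{-j}R(x;t))$.

**Step 2: the error of one level.** Define

$$\Gamma_j(x;b):=\frac1{m_j}\sum_{s\in S_{j,0}}P_{bH+sh}(\bar g_j-\bar g_{j-1})(x;\cdot),\qquad \eta_b^j:=v_b^j-\Gamma_j(x_b;b).$$

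Let $\mathbb E_b$ denote expectation conditional on all pairs $(y_k,z_k)$ used before iteration $b$. These determine $x_b$ and $x_{b-1}$, and they are independent of the pairs used in iteration $b$. In particular, the correction has conditional mean exactly $\Gamma_j(x_b;b)-\Gamma_j(x_{b-1};b)$. Thus

$$\eta_b^j=\rho_j\eta_{b-1}^j+B_b^j+\zeta_b^j,\tag{6}$$

where $\zeta_b^j:=v_b^j-\mathbb E_bv_b^j$ is a martingale difference and, with $x=x_{b-1}$,

$$B_b^j:=\sum_{i=1}^{n_j}\alpha_i^j\,\mathbb E_b\hat G_{j,i}^b(x)-\Gamma_j(x;b)+\rho_j\Gamma_j(x;b-1).$$

Write $R_b:=R(x_{b-1};bH)$. By (5),

$$\|\mathbb E_b\hat G_{j,i}^b(x)-\Gamma_j(x;b-i)\|\lesssim R_bH.$$

Next apply Assumption 3(c) to $\bar g_j$ and $\bar g_{j-1}$ with $t=bH+sh$ and $u=iH$, and average over $s\in S_{j,0}$. For $\bar g_J$, use instead a constant polynomial, (5), and $n_J<16p^2$. We obtain a polynomial $Q$ of degree less than $p$ with

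$$\|\Gamma_j(x;b-i)-Q(i)\|\lesssim R_b\Delta_j\frac i{n_j}\qquad(0\le i\le n_j),$$

where $\Delta_j:=4^{-j}\Delta+\mathbf 1_{\{j=J\}}p^2H$. By (3), the polynomial contributes nothing to $B_b^j$. The remainder vanishes at $i=0$ and is $O(R_b\Delta_j/n_j)$ at $i=1$. Lemma 2 therefore gives

$$\|B_b^j\|\lesssim p^3R_b(\Delta_j+H)/n_j.\tag{7}$$

Independence of the samples, Step 1, and Lemma 2 give

$$\begin{aligned}\mathbb E_b\|\zeta_b^j\|^2&\lesssim\|\alpha^j\|^2\frac{n_j}{m_j}(4^{-j}R_b)^2+\frac{\|x_b-x_{b-1}\|^2}{m_j}\\&\lesssim\frac1{m_j}\left(\frac{p^6R_b^2}{n^2}+\|x_b-x_{b-1}\|^2\right).\end{aligned}\tag{8}$$

**Step 3: summing the levels.** Let $\epsilon_b:=\|x_b-x^*(bH)\|_{L^2}$. All iterates have finite second moments, by induction. Fix $b_0\ge n$ and put $A_b:=\max_{b_0-1\le a\le b}\epsilon_a$. For $b_0\le a\le b$, (4) gives

$$\|R_a\|_{L^2}\lesssim1+A_b,\qquad\|x_a-x_{a-1}\|_{L^2}\lesssim A_b+H.$$

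Unroll (6), and use (7), (8), orthogonality of martingale differences, and $\sum_{i\ge0}\rho_j^{2i}\le\sum_{i\ge0}\rho_j^i=n_j$. This yields

$$\begin{aligned}\|\eta_b^j\|_{L^2}\lesssim{}&\rho_0^{b-b_0}\|\eta_{b_0-1}^j\|_{L^2}+p^3(1+A_b)(\Delta_j+H)\\&+\sqrt{\frac{n_j}{m_j}}\left(\frac{p^3(1+A_b)}n+A_b+H\right).\end{aligned}$$

The factors $\sqrt{n_j/m_j}=2^{1-j/2}\sqrt{n/m}$ are summable, and $nm=\tau/h$. Moreover, (5) gives

$$\Big\|\sum_j\Gamma_j(x;b)-\nabla F(x;bH)\Big\|\lesssim(J+1)H\,R(x;bH).$$

Consequently,

$$\Big\|\sum_jv_b^j-\nabla F(x_b;bH)\Big\|_{L^2}\lesssim\mathcal E+\big(\mathcal E+\sqrt{n/m}\big)A_b+C_{b_0}\rho_0^{b-b_0},\tag{9}$$

where $C_{b_0}$ denotes a finite number independent of $b$.

**Step 4: contraction.** The map $x\mapsto\operatorname{prox}_{\psi/L}(x-\nabla F(x;t)/L)$ is a $(1-\mu/L)$-contraction with fixed point $x^*(t)$. For sufficiently small $c$, (4) and (9) imply

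$$\epsilon_{b+1}\le\Big(1-\frac\mu{2L}\Big)A_b+O(\mathcal E)+C_{b_0}\rho_0^{b-b_0}.$$

Taking $b_0=n$ shows by induction that $(\epsilon_b)$ is bounded. Letting $b\to\infty$ and then $b_0\to\infty$ gives

$$\limsup_b\epsilon_b\le\Big(1-\frac\mu{2L}\Big)\limsup_b\epsilon_b+O(\mathcal E).$$

Finally, $x^*$ moves by $O(H)$ within a block, by (4). ∎

## 5 Choices of Smoothing

For both choices below, let $m$ be the power of two in $[h^{-1/2},2h^{-1/2})$. Then $\sqrt h\le H<2\sqrt h$, $n/m\le\tau$, and $J=O(\log(1/h))$.

We first reduce the drift to polynomial motion. Given $t$, let $\tilde Y(u)$ and $\tilde w(u)$ be the Taylor polynomials of degree $q-1$ of $Y(t-u)$ and $w(t-u)$ at $u=0$. Define

$$\mathcal A_\varphi(u):=\mathbb E\big[\tilde w(u)\big(\varphi(\tilde Y(u))-\varphi(Y(t))\big)\big].$$

**Lemma 4.** Under Assumption 2, let $\varphi$ be $K$-Lipschitz with $s_t(\varphi)<\infty$. There is a polynomial $Q_0$ of degree less than $q$ such that

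$$\|P_{t-u}\varphi-Q_0(u)-\mathcal A_\varphi(u)\|\lesssim(K+s_t(\varphi))u^q\qquad(0\le u\le\min\{1,t\}).$$

*Proof.* See Appendix B. ∎

### 5.1 Tracking Error for Gaussian Smoothing

Let $\delta:=d_y^{-1/2}$, $\delta_j:=4^{-j}\delta$, and

$$g_j(x;y,z):=g(x;y+\delta_jz),\qquad z\sim\mathcal N(0,I_{d_y}),\qquad 0\le j<J.$$

Choose the power of four $n$ so that $\bar\tau/(16M)<\tau\le\bar\tau/(4M)$, where

$$\bar\tau:=\min\big\{h^{1/(2q+1)},\ (h\delta^{2p-2})^{1/(2p+1)}\big\}.$$

**Theorem 5.** Suppose Assumptions 1 and 2 hold, $h$ is sufficiently small, $d_y\le h^{-2/3}$, and $q\le p\le\log(1/h)$. Then Algorithm 1 with Gaussian smoothing satisfies

$$\limsup_{k\to\infty}e_k\lesssim p^3\Big(h^{q/(2q+1)}+d_y^{(p-1)/(4p+2)}h^{p/(2p+1)}\Big).\tag{10}$$

For fixed $d_y$, taking $p=q$ gives the rate $h^{q/(2q+1)}$. Taking $p=q+1$ confines the dependence on $d_y$ to a lower-order term.

*Proof.* Assumption 3(a,b) holds with $K=L$, because $\mathbb E\|\delta_jz\|^2=16^{-j}$. Since $\delta\ge h^{1/3}$, we have $h^{1/3}\le\bar\tau\le\delta$. In particular $n\gtrsim h^{-1/6}$, so $4p^2\le n\le m/4$ and $\tau\le1/2$ for small $h$.

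To verify Assumption 3(c), fix $x$ and $j<J$. The function $\varphi:=\bar g_j(x;\cdot)$ is the convolution of $g(x;\cdot)$ with the density $\gamma$ of $\mathcal N(0,\delta_j^2I)$. It extends to an entire function on $\mathbb C^{d_y}$, whose Jacobian is $(D_yg)*\gamma$. For real vectors $a,a'$,

$$|\gamma(a+\mathrm ia')|=e^{\|a'\|^2/(2\delta_j^2)}\gamma(a).$$

Hence the Jacobian has operator norm at most $\sqrt e\,L$ wherever the imaginary part has norm at most $\delta_j$.

Put $r:=\delta_j/(2M)\le1/2$. For complex $u$ with $|u|\le r$,

$$\|\tilde Y(u)-Y(t)\|\le M(e^r-1)\le\delta_j,\qquad|\tilde w(u)|\le2w(t).$$

Since $\mathbb Ew(t)=1$, the function $\mathcal A_\varphi$ is holomorphic and bounded by $2\sqrt eL\delta_j$ on $|u|<r$. By Cauchy's estimates, its Taylor polynomial $Q_1$ of degree $p-1$ satisfies

$$\|\mathcal A_\varphi(u)-Q_1(u)\|\le4\sqrt eL\delta_j(u/r)^p\qquad(0\le u\le r/2).$$

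If $0\le u\le4^{-j}\tau$, then $u/r\le2M\tau/\delta\le1/2$, and

$$\delta_j(u/r)^p=2Mu(u/r)^{p-1}\le\frac u\tau\,\delta\Big(\frac{2M\tau}\delta\Big)^p.$$

Also $u^q\le(u/\tau)\tau^q$ and $s_t(\varphi)\lesssim R(x;t)$. Lemma 4 now gives Assumption 3(c), with $Q=Q_0+Q_1$ and

$$\Delta\lesssim\bar\tau^q+\delta(\bar\tau/\delta)^p\le2\sqrt{h/\bar\tau}.$$

The last inequality follows from the definition of $\bar\tau$.

Next, $(J+p^2)H\lesssim\sqrt h\log^2(1/h)\lesssim h^{q/(2q+1)}\le\sqrt{h/\bar\tau}$. Thus $\mathcal E\lesssim p^3\sqrt{h/\bar\tau}\le p^3h^{1/3}$, and Theorem 3 applies for small $h$. The quantity $\sqrt{h/\bar\tau}$ is the larger of the two terms in parentheses in (10). ∎

### 5.2 Tracking Error for Lasry–Lions Smoothing

For an $L$-Lipschitz function $\varphi:\mathbb R^{d_y}\to\mathbb R$ and $\delta>0$, define

$$\varphi^\delta(y):=\sup_a\inf_{a'}\left\{\varphi(a')+\frac{\|a-a'\|^2}{4\delta}-\frac{\|a-y\|^2}{2\delta}\right\}.$$

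We use the theorem of Lasry and Lions [10], in the form of [1]: $\varphi^\delta$ is differentiable, and its gradient is $(1/\delta)$-Lipschitz.

The infimum lowers $\varphi$ by at most $L^2\delta$, and the supremum raises the result by at most $L^2\delta/2$. Hence $|\varphi^\delta-\varphi|\le L^2\delta$. The map $\varphi\mapsto\varphi^\delta$ is monotone and commutes with translations and with adding constants. It therefore preserves Lipschitz bounds in $y$ and in any parameter.

For $j<J$, define $g_j(x;\cdot)$ by applying this map with $\delta=4^{-j}$ to each coordinate of $g(x;\cdot)$. Take $p=2$ and $h^{1/5}/4<\tau\le h^{1/5}$. We use this choice to determine the minimax rate and do not claim that it is cheap to evaluate.

**Theorem 6.** Suppose Assumptions 1 and 2 hold with $q\ge2$. For sufficiently small $h$, this version of Algorithm 1 satisfies $\limsup_ke_k\lesssim h^{2/5}$. The constant and the threshold on $h$ may depend on $d$, but not on $d_y$.

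*Proof.* Drift of order $q\ge2$ is also drift of order $2$, so take $q=2$. Assumption 3(a,b) holds with $K=\sqrt d\max\{L,L^2\}$. For $\varphi=g_j(x;\cdot)$ and $0\le u\le1$,

$$\varphi(\tilde Y(u))-\varphi(Y(t))=-u\,D\varphi(Y(t))Y'(t)+O(4^ju^2),$$

and $\tilde w(u)=w(t)(1+O(u))$. Thus $\mathcal A_\varphi$ is within $O(4^ju^2)$ of a linear function. For $u\le4^{-j}\tau$, we have $4^ju^2\le\tau^2(u/\tau)$. Lemma 4 gives Assumption 3(c) with $\Delta\lesssim\tau^2$. Theorem 3 applies with $\mathcal E\lesssim\tau^2+\sqrt{h/\tau}+\sqrt h\log(1/h)\lesssim h^{2/5}$. ∎

## 6 Lower Bounds

Let $\mathcal R_q(h,d,d_y)$ be the infimum over algorithms of the worst-case value of $\limsup_ke_k$ under Assumptions 1 and 2.

All our hard instances have $d=1$, $\psi=0$, $w\equiv1$, and $\ell(x;y)=x^2/2-x\varphi(y)$, so that $x^*(t)=P_t\varphi$. Two reductions simplify the constructions.

First, it suffices to bound the Lipschitz constant of $\varphi$, the quantity $s_t(\varphi)$, and the derivatives of $Y$ by numbers depending only on $q$. Replacing $Y$ by $c_1Y$ and the loss by $\frac\mu2\|x\|^2-c_2x_1\varphi(y/c_1)$ then meets any prescribed $\mu,L,\sigma,M,d$, at a constant cost in the bound. Unused data coordinates are set to zero.

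Second, we may assume that $1/h$ is an integer. Otherwise, construct the instance for $h'=1/\lceil1/h\rceil$ and use $Y(th'/h)$.

We use the following objects.

- The signs $\theta_0,\theta_1,\dots$ are independent and uniform, and $I_l:=[l-\frac12,l+\frac12)$.
- The function $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-\frac14,\frac14]$, and has support in $(-\frac12,\frac12)$.
- The density $\nu$ is $\nu(\xi):=4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. It has mean zero, $\sqrt\nu$ is Lipschitz on $\mathbb R$, and $\int(\nu')^2/\nu<\infty$.

Write $d_{\rm H}^2(f,f'):=\int(\sqrt f-\sqrt{f'})^2$. The squared total variation distance between product laws is at most the sum of $d_{\rm H}^2$ over the factors [17]. The next lemma, proved in Appendix C, adapts Le Cam's two-point argument to the asymptotic tracking error.

**Lemma 7.** Consider a random instance, and let $\mathcal O$ be everything that an algorithm ever observes. Suppose that, for every $l\ge1$:

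- (a) the laws of $\mathcal O$ given $\theta_l=1$ and given $\theta_l=-1$ are within total variation distance $1/2$;
- (b) $\Pr(\theta_lx^*(l)\ge r)\ge7/8$, where $r>0$.

Then $\limsup_ke_k\ge r/8$ on some instance.

### 6.1 Minimax Rate

**Theorem 8.** For all $q,d,d_y\ge1$ and sufficiently small $h$,

$$\mathcal R_q(h,d,d_y)\gtrsim h^{q/(2q+1)}+\min\{d_y^{1/4}h^{1/2},h^{2/5}\}.$$

*Proof.* In both constructions, $\mathcal P(t)$ for $t\in I_l$ depends on the signs only through $\theta_l$. Condition (a) of Lemma 7 therefore holds if the squared Hellinger distances at the times $t_k\in I_l$ sum to at most $1/4$.

**First term.** This is the classical construction [16]. Let $\tau=h^{1/(2q+1)}$, $r=c\tau^q$, $\varphi(y)=y$, and

$$Y(t)=\xi+\beta(t),\qquad\xi\sim\nu,\qquad\beta(t):=2r\sum_l\theta_l\,\chi\Big(\frac{t-l}\tau\Big).\tag{11}$$

The first $q$ derivatives of $Y$ are bounded, and $x^*(l)=2r\theta_l$. Changing $\theta_l$ shifts $O(\tau/h)$ observations by at most $4r$ each. The Hellinger sum is $O(r^2\tau/h)=O(c^2)$, so Lemma 7 applies for small $c$.

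**Second term.** For $d_y=1$ this term is dominated by the first, so assume $d_y\ge2$. Set

$$N:=\big\lfloor\min\{\sqrt{d_y/2},\,h^{-1/5}\}\big\rfloor,\qquad D:=N^2,\qquad r:=c\sqrt{Nh},\qquad a:=4Dr.$$

For $c\le1/4$, we have $a\le1$. The data lie on a product of $D$ unit circles in $\mathbb R^{2D}$, with angles $\vartheta_1,\dots,\vartheta_D$. Define

$$\varphi:=\frac1D\sum_{i=1}^D\cos(N\vartheta_i).$$

Arc length is at most $\pi/2$ times chord length, and $N=\sqrt D$. By the Cauchy–Schwarz inequality, $\varphi$ is $(\pi/2)$-Lipschitz on this set. Extend it to $\mathbb R^{d_y}$ with the same constant [12]. Clearly $s_t(\varphi)\le1$.

For $|s|\le1$, let $\pi_s$ be the law with density $1+s\cos(N\vartheta)$ relative to the uniform law on $[0,2\pi)$. Choose a smooth function $\Lambda$ such that

$$\Lambda(t+1)=-\Lambda(t),\quad\Lambda(0)=0,\quad|\Lambda(t)|\ge|t|\ \text{ for }|t|\le\tfrac12,\quad\Lambda=\pi\ \text{ on }[\tfrac14,\tfrac34].$$

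To generate a curve, independently draw $\xi\sim\nu$, a uniform index $I\in\{1,\dots,D\}$, and a fair coin. Given these, make all the following draws independently.

- For $i\ne I$, the angle $\vartheta_i$ is constant in time and has law $\pi_\xi$.
- On heads, $\vartheta_I$ is constant in time and has law $\pi_{2\xi}$.
- On tails, $\vartheta_I(t)=W\Lambda(t)+\sum_l\Theta_l\chi(t-l)$, where $W$ is uniform on $[-1,1]$ and $\Theta_l\sim\pi_{a\theta_l}$.

At most one angle moves, and its derivatives are bounded independently of $N$ and $h$. The same is therefore true of the derivatives of $Y$.

Let $\kappa(t):=\sin(N\Lambda(t))/(N\Lambda(t))$, with value $1$ when $\Lambda(t)=0$. On tails, $\vartheta_I(t)$ modulo $2\pi$ has law $\pi_{a\theta_l\kappa(t)}$ for $t\in I_l$. For $|t-l|\le1/4$, this follows by averaging over $W$. On the rest of $I_l$, the angle $W\Lambda(t)$ is uniform on the circle and $\kappa(t)=0$.

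Given $\xi$ and $I$, the angles are thus independent, and $\vartheta_I(t)$ has law $\pi_{\xi+a\theta_l\kappa(t)/2}$. Since $\cos(N\vartheta)$ has mean $s/2$ under $\pi_s$,

$$x^*(l)=\frac{\mathbb E\xi}2+\frac{a\theta_l}{4D}=r\theta_l.$$

Put $\Pi_\xi:=\prod_i(1+\xi\cos N\vartheta_i)$. Averaging over $I$ and integrating by parts, we find that the density of a sample at $t\in I_l$ is

$$f_{\theta_l}=\int\nu(\xi)\big(\Pi_\xi+2r\theta_l\kappa(t)\,\partial_\xi\Pi_\xi\big)\,d\xi=\int\big(\nu(\xi)-2r\theta_l\kappa(t)\nu'(\xi)\big)\Pi_\xi\,d\xi.$$

In a single sample, the moving coordinate therefore looks like a small change in the law of $\xi$. With $d\vartheta$ denoting the uniform probability measure, the Cauchy–Schwarz inequality gives

$$d_{\rm H}^2(f_+,f_-)\le\int\frac{(f_+-f_-)^2}{f_++f_-}\,d\vartheta=8r^2\kappa(t)^2\int\frac{(\int\nu'\Pi_\xi\,d\xi)^2}{\int\nu\Pi_\xi\,d\xi}\,d\vartheta\le8r^2\kappa(t)^2\int\frac{(\nu')^2}\nu.$$

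Finally, $|\kappa(t)|\le\min\{1,(N|t-l|)^{-1}\}$ on $I_l$, and $Nh\le1$. Hence $\sum_{t_k\in I_l}\kappa(t_k)^2\lesssim1/(Nh)$, and the Hellinger sum is $O(c^2)$. Lemma 7 gives a lower bound of order $\sqrt{Nh}\gtrsim\min\{d_y^{1/4}h^{1/2},h^{2/5}\}$. ∎

**Corollary 9.** The following statements hold for sufficiently small $h$.

- (a) Let $q\ge1$ and $0<\lambda<2/(2q+1)$. For all $d$ and all $d_y\le h^{-\lambda}$, we have $\mathcal R_q=\Theta(h^{q/(2q+1)})$. The constants and the threshold on $h$ may depend on $\lambda$.
- (b) Let $q\ge2$, and let $\varrho$ be the quantity in (2). Then $\varrho\lesssim\mathcal R_q\lesssim\varrho\log^3(1/h)$. The constants and the threshold are independent of $d_y$. They are also independent of $d$ when $d_y\le h^{-2/5}$.

*Proof.* The lower bounds are Theorem 8. For (a), use Theorem 5 with a fixed $p\ge q$ such that $p/(2p+1)-\lambda/4\ge q/(2q+1)$. For (b) with $d_y\le h^{-2/5}$, use Theorem 5 with $p=\lfloor\log(1/h)\rfloor$, for which $h^{p/(2p+1)}\le e\sqrt h$. For larger $d_y$, use Theorem 6. ∎

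### 6.2 Necessity of Perturbing the Data

Call an algorithm *sample-restricted* if its only information about $\ell$ consists of the functions $\ell(\cdot;y_k)$ at the observed samples. It may know $\mathcal P$, store every sample, and use unlimited computation.

**Theorem 10.** Let $q\ge1$, $d_y\ge2$, and let $h$ be sufficiently small. Every sample-restricted algorithm has $\limsup_ke_k\gtrsim h^{1/3}$ on some instance satisfying Assumptions 1 and 2. In this instance, all data points move with the same constant velocity.

*Proof.* Let $Y(t)=(t,U)$, where $U$ is uniform on $\{1,\dots,N\}$ and $N$ is large. Take $\beta$ from (11) with $\tau=h^{1/3}\le1/2$ and $r=c\tau$. Draw independent $\xi_{l,u}\sim\nu$ as part of the instance, and define

$$\varphi(t,u):=\beta(t)+\sum_l\xi_{l,u}\chi(t-l).$$

This function is bounded and Lipschitz in $t$, with absolute constants. Distinct values of $u$ are at least $1$ apart, so $\varphi$ is Lipschitz on $\mathbb R\times\{1,\dots,N\}$. Extend it to $\mathbb R^2$.

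The algorithm observes only the pairs $(U_k,\varphi(t_k,U_k))$. Observations outside $I_l$ are independent of $\theta_l$ and of the observations inside $I_l$, jointly. With probability at least $1-h^{-2}/N$, the values $U_k$ for $t_k\in I_l$ are distinct. Given such values, the observations in $I_l$ are independent under either sign. Those affected by $\theta_l$ have the form $\beta(t_k)+\xi$ with $\xi\sim\nu$. As for (11), the total variation distance in Lemma 7(a) is therefore $O(c)+h^{-2}/N$.

Also, $x^*(l)=2r\theta_l+N^{-1}\sum_u\xi_{l,u}$. By Chebyshev's inequality, $\theta_lx^*(l)\ge r$ with probability at least $1-1/(Nr^2)$. Taking $c$ small and then $N$ large, we conclude by Lemma 7. ∎

## 7 Conclusion

Prediction improves stochastic tracking even when the solution trajectory is only Lipschitz, provided that the data move smoothly. The improvement requires evaluating the loss at unobserved data, and a multilevel method attains it at constant cost per round. The best exponent falls from $q/(2q+1)$ to $2/5$ as $d_y$ grows from $h^{-2/(2q+1)}$ to $h^{-2/5}$.

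Three questions remain open: the exact logarithmic factor in the intermediate range, the rate when $d$ is unbounded and $d_y>h^{-2/5}$, and adaptation to an unknown $q$.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

Since $\mathbb Ew(t')=1$ and $\mathbb E[w(t)(\varphi(Y(t))-P_t\varphi)]=0$,

$$\begin{aligned}P_{t'}\varphi-P_t\varphi={}&\mathbb E\big[(w(t')-w(t))(\varphi(Y(t))-P_t\varphi)\big]\\&+\mathbb E\big[w(t')(\varphi(Y(t'))-\varphi(Y(t)))\big].\end{aligned}\tag{12}$$

The bound $|w'|\le Mw$ gives $w(s)\le e^Mw(t)$ for $|s-t|\le1$. Hence $|w(t')-w(t)|\le Me^Mw(t)|t'-t|$. The first term of (12) has norm at most $Me^Ms_t(\varphi)|t'-t|$, and the second has norm at most $KM|t'-t|$. ∎

### A.2 Proof of Lemma 2

Drop the index $j$. By definition, $\alpha_i=Q(i)$ for a real polynomial $Q$ of degree less than $p$. Let $A:=\max_{[0,n]}|Q|$. Markov's inequality for polynomials gives $|Q'|\le2p^2A/n$ on $[0,n]$. Thus $|Q|\ge A/2$ on a closed subinterval of length $n/(4p^2)\ge1$. This interval contains at least $n/(8p^2)$ points of $\{1,\dots,n\}$. Therefore

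$$\|\alpha\|^2\ge\frac{nA^2}{32p^2},\qquad\text{so}\qquad A\le\frac{6p\|\alpha\|}{\sqrt n}.$$

Applying (3) to $Q$ gives

$$\|\alpha\|^2=Q(0)-\rho Q(1)=\frac{Q(0)}n+\rho(Q(0)-Q(1))\le\frac{3p^2A}n.$$

These two inequalities prove the first bound. The second follows from $\|\alpha\|_1\le\sqrt n\|\alpha\|$. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 4

Taylor's theorem gives

$$\|Y(t-u)-\tilde Y(u)\|\le Mu^q,\qquad|w(t-u)-\tilde w(u)|\le Me^Mw(t)u^q.$$

Use (12) with $t'=t-u$, and define

$$Q_0(u):=P_t\varphi+\mathbb E\big[(\tilde w(u)-w(t))(\varphi(Y(t))-P_t\varphi)\big].$$

This is a polynomial of degree less than $q$. Replacing $w(t-u)$ by $\tilde w(u)$ in the first term of (12) costs at most $Me^Ms_t(\varphi)u^q$. The second term differs from $\mathcal A_\varphi(u)$ by at most

$$K\,\mathbb E\Big[w(t-u)\|Y(t-u)-\tilde Y(u)\|+|w(t-u)-\tilde w(u)|\,\|\tilde Y(u)-Y(t)\|\Big].$$

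This is $O(Ku^q)$, because $\|\tilde Y(u)-Y(t)\|\le2M$ for $u\le1$. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Lemma 7

Let $k=l/h$. Condition (a) gives $\Pr(\theta_l\hat x_k>0)\le\frac12(1+\frac12)=\frac34$. Together with (b), this implies

$$\Pr(|\hat x_k-x^*(l)|\ge r)\ge\tfrac18.$$

Let $Z_l\in[0,1]$ be the conditional probability of this event given the instance. The reverse Fatou lemma gives $\mathbb E[\limsup_lZ_l]\ge1/8$, so some instance has $\limsup_lZ_l\ge1/8$. On that instance, $e_{l/h}\ge rZ_l$ for every $l$, which proves the claim. ∎
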